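\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\title{Nearly Minimal Interval Observer with Worst-Case Optimal\\
Order of Dimension for Three or More Unmeasured States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs an interval observer whose intervals lie, at every
time and for every measured signal, inside the tightest intervals of a
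slightly relaxed estimation problem. The relaxation widens the uncertainty
bounds by a tolerance proportional to $\eps$ and enforces the output
exactly only at instants at most $\eps$ apart. The plant is linear in the
state with an output-dependent matrix. An exponentially stabilizing output
injection is assumed, but no Metzler property. The observer is hybrid and has
$O(\eps^{-2(m-1)/(m+1)})$ states, where $m$ is the number of unmeasured
states. For each $m\ge3$, there is a plant on which every observer whose
state depends continuously on the output needs this order. For $m=1$, the
dimension is independent of $\eps$, whereas linear observer dynamics need
order $\eps^{-2}$ on a planar plant.
\end{abstract}

\section{Introduction}\label{sec:intro}

An interval observer keeps the state of an uncertain system between two
computed signals \cite{Gouze00}, and its usefulness depends on how close
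the two signals are. The classical way of bringing them together is to run a
bundle of observers \cite{Bernard04,Moisan09}. Ito \cite{Ito19} replaced
the bundle by one nonlinear observer of twice the plant dimension, which selects the best of
finitely many gains row by row. If all the gains give Metzler error matrices
and one of them is stabilizing, his theorem guarantees enclosure,
convergence and an ultimate bound. It does not tell how far the intervals are
from the tightest ones that the measurements permit.
Neither do the designs that remove the Metzler restriction for
time-invariant plants \cite{Mazenc11,Zhu25}, optimize a linear gain
\cite{Briat16}, describe the best enclosure for a given gain \cite{Bako18},
or impose the measurements as constraints on a box \cite{Harwood21}.
The tightest intervals are those of exact set-membership estimation
\cite{Bertsekas71,Shamma99}, whose complexity grows with time. Block and
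finite-window variants keep the complexity bounded by accepting outer
approximations \cite{Chisci98,Cong22}.

This paper asks how many states an observer needs in order to come within a
tolerance $\eps$ of the tightest intervals, for each individual signal and
on the whole time axis. For the plants of \cite{Ito19} with $m$ unmeasured
states, it shows that order $\eps^{-2(m-1)/(m+1)}$ suffices whenever an
exponentially stabilizing gain exists. Thus the exponent stays below two for
plants of any size. For $m\ge3$, this order is shown to be necessary in the
worst case for observers with continuous dependence on the output, even under
the assumptions of \cite{Ito19}. For $m=2$, the exponent is only located
between $1/2$ and $2/3$.

Several ingredients are borrowed. The polytope approximation is that of Dudley
\cite{Dudley74}, preceded by an affine normalization as in
\cite{Agarwal04}. Summarizing old data by a smoothed estimate is
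known in moving horizon estimation \cite{Rao01}. Bounding the number of
continuous parameters by the Borsuk--Ulam theorem follows \cite{DeVore89}.
The step contributed here is that an approximation of the \emph{smoothed}
set commits an error which can be spread over the stored window and does not
accumulate. The resulting balance between the window and the polytope
is then proved to be optimal in the above sense.

\medskip\noindent
{\it Notation: }
The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix
norm, $\Ball$ for its closed unit ball, and $\|\cdot\|_1$, $\|\cdot\|_2$ for
the sum and Euclidean norms. Inequalities and $|\cdot|$ act componentwise,
and $\one$ is the vector of ones. For a bounded set $S\subset\Rset^n$, the
smallest box $[\underline{s},\overline{s}]$ containing $S$ is written
$\square S$. A Metzler matrix is a square matrix without negative
off-diagonal entries. Differential relations hold almost everywhere.

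\section{An Interval Observer and Its Dimension}\label{sec:obs}

As in \cite{Ito19}, the plant is
\begin{align}
\dot{x}=A(y)x+\beta(y,u)+\delta ,\qquad y=Cx ,
\label{eq:sys}
\end{align}
with $x(t)\in\Rset^n$ and $y(t)\in\Rset^p$. The functions $A$ and $\beta$
are locally Lipschitz, $u$ is piecewise continuous, and $\delta$ is
measurable. It is known that
\begin{align}
x(0)\in X_0=[x_c-r_0,\,x_c+r_0],\qquad
\delta(t)\in\Delta(t)=[\underline{\delta}(t),\overline{\delta}(t)],
\label{eq:bounds}
\end{align}
where $\underline{\delta}=\delta_c-r$ and $\overline{\delta}=\delta_c+r$ are
piecewise continuous. Let $m=\dim\ker C\ge1$. A pair $(y,u)$ produced by
\eqref{eq:sys} under \eqref{eq:bounds} is called a \emph{record}. All times
below belong to the maximal interval $[0,T)$ on which the record exists.

\begin{assum}\label{as:gain}
There are a locally Lipschitz $L:\Rset^p\to\Rset^{n\times p}$ and constants
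$M\ge1$, $\alpha\in(0,1]$ such that, along every record, the transition
matrix $\Phi$ of $F(y)=A(y)+L(y)C$ satisfies
$\|\Phi(t,s)\|\le Me^{-2\alpha(t-s)}$ for $t\ge s\ge0$.
\end{assum}

Fix $\rho(0)>0$ with $\rho(0)\ge\|r_0\|$, and define
\begin{align}
\dot\rho=-\alpha\rho+\|r\|,\qquad
\mu=1+\|A(y)\|+\|L(y)C\|+\|r\|/\rho .
\label{eq:scale}
\end{align}
The signals $\rho$ and $\mu\rho$ give the scales of the estimation error and
of its velocity. Both are bounded if $A$, $L$ and $r$ are bounded.
Tolerances are measured in these units.

\begin{defn}\label{def:X}
Fix a record and a time $t$. Let $\calX_0(t)$ be the set of values at $t$ of
all solutions of \eqref{eq:sys}, \eqref{eq:bounds} that produce this record
on $[0,t]$. For $\eps\in(0,1]$, an absolutely continuous
$z:[0,t]\to\Rset^n$ is an \emph{$\eps$-trajectory} if
\begin{align}
z(0)\in X_0+\eps\rho(0)\Ball,\quad
\dot z-A(y)z-\beta(y,u)\in\Delta+\eps\mu\rho\Ball,\quad
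\|Cz-y\|\le\eps\rho ,
\label{eq:epstraj}
\end{align}
and $Cz=y$ holds at some instants $0=s_0<\dots<s_l\le t$ with
$s_i-s_{i-1}\le\eps$ and $t-s_l\le\eps$. Let $\calX_\eps(t)$ be the union of
the sets $z(t)+\eps\rho(t)\Ball$ over all $\eps$-trajectories.
\end{defn}

Every valid interval estimate contains $\square\calX_0(t)$, however it is
computed. The goal is to stay inside $\square\calX_\eps(t)$, which shrinks to
$\square\calX_0(t)$ as $\eps\to0$ (Proposition \ref{prop:exact}). The cost is
counted as follows.

\begin{defn}\label{def:dim}
An \emph{observer of dimension $D$} assigns causally to each record a state
$\xi(t)\in\Rset^D$ and frames $\underline{x}(t)$, $\overline{x}(t)$, in such a
way that two records which give the same state at a time $t'$ and coincide on
$[t',t'']$, $t''\ge t'$, give the same frames at $t''$. It is \emph{regular}
if $\xi(t)$ depends continuously on $y$, in the uniform norm on $[0,t]$, among
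records sharing the signals $u$, $A(y)$ and $L(y)$.
\end{defn}

The observer of \cite{Ito19} is regular. So is any time-varying locally
Lipschitz differential equation driven by $(y,u)$ from a fixed initial state,
with an arbitrary output map, provided its solutions exist along the records.
Some continuity is needed for $D$ to be meaningful, since otherwise one real
number could encode many.

The observer uses the following form of Dudley's approximation.

\begin{lem}\label{lem:dudley}
Let $\gamma\in(0,1)$. To each compact convex $S\subset\Rset^m$ with nonempty
interior one can assign a point $\hat v\in S$ and a polytope $P$ such that
\begin{align}
S\subset P,\qquad (1-\gamma)P+\gamma\hat v\subset S .
\label{eq:dudley}
\end{align}
The polytope is given by a fixed number, at most $c_m\gamma^{-(m-1)/2}$, of
linear inequalities with nonzero normals, where $c_m$ depends only on $m$.
Their coefficients are continuous in $S$ for the Hausdorff metric.
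\end{lem}

Given $\eps\in(0,1]$, set
\begin{align}
h=\frac{\eps}{16M\max\{1,\|C\|\}},\qquad
\gamma=h^{4/(m+1)},\qquad J=\lceil\gamma/h^2\rceil .
\label{eq:param}
\end{align}
The continuous part of the observer consists of \eqref{eq:scale} and
\begin{align}
\dot{\hat x}=A(y)\hat x+\beta(y,u)+\delta_c+L(y)(C\hat x-y),\qquad
\hat x(0)=x_c ,
\label{eq:hatx}
\end{align}
together with a clock and integrators. The clock ticks at $t_0=0$ and at the
times $t_j$ given by $\int_0^{t_j}\mu\,dt=jh$. Since $\mu\ge1$ is locally
bounded, $t_j-t_{j-1}\le h$ and the ticks do not accumulate in $[0,T)$. With
$G=F(y)-(\dot\rho/\rho)I$ and $b=r/\rho$, the data of index $j$ are
\begin{align}
G_j=\int_{t_{j-1}}^{t_j}G\,dt,\qquad
b_j=\int_{t_{j-1}}^{t_j}b\,dt,\qquad
\nu_j=\frac{y(t_j)-C\hat x(t_j)}{\rho(t_j)} ,
\label{eq:data}
\end{align}
where only $\nu_0$ is defined for $j=0$. A finite sequence of vectors
$v_j\in\Rset^n$ with consecutive indices is a \emph{chain} if its members
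satisfy \eqref{eq:chaina} and its consecutive pairs satisfy
\eqref{eq:chainb}:
\begin{subequations}\label{eq:chain}
\begin{align}
&Cv_j=\nu_j,\qquad \|v_j\|\le2M ,
\label{eq:chaina}\\
&|v_j-v_{j-1}-G_jv_{j-1}|\le b_j+2Mh^2\one .
\label{eq:chainb}
\end{align}
\end{subequations}
Old data are summarized by polytopes, beginning with
\[
P_0=\{v: Cv=\nu_0,\ |v|\le r_0/\rho(0)+h\one\}.
\]
For $k=1,2,\dots$, at time $t_{(k+1)J}$, form
\begin{align}
S_k=\bigl\{v_{kJ}:\ (v_{(k-1)J},\dots,v_{(k+1)J})
\text{ is a chain with } v_{(k-1)J}\in P_{k-1}\bigr\} .
\label{eq:smooth}
\end{align}
Obtain $P_k$ from $S_k$ by Lemma \ref{lem:dudley}. Here the space
$\{v:Cv=\nu_{kJ}\}$ is identified with $\Rset^m$ by orthogonal projection
onto $\ker C$ and a fixed basis. Then erase $P_{k-1}$ and all data of index
below $kJ$. Note that $S_k$ refers to the middle of the stored window.

For $t\in[t_j,t_{j+1})$, the polytope in memory is $P_k$ with
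$k=\max\{0,\lfloor j/J\rfloor-1\}$. Let $V_j$ be the set of last members of
the chains $(v_{kJ},\dots,v_j)$ with $v_{kJ}\in P_k$. The frames are
\begin{align}
[\underline{x}(t),\overline{x}(t)]
=\hat x(t)+\rho(t)\bigl(\square V_j+2Mh\Ball\bigr),
\label{eq:frames}
\end{align}
where $\square V_j$ is given by $2n$ linear programs. The main result can now
be stated.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:gain} hold and let $\eps\in(0,1]$. The observer
\eqref{eq:scale}, \eqref{eq:param}--\eqref{eq:frames} is well defined along
every record and has the following properties for all $t\in[0,T)$.
\begin{enumerate}
\item\label{it:conv}
$\|\overline{x}(t)-\underline{x}(t)\|\le5M\rho(t)$. If $T=\infty$, then
\[
\limsup_{t\to\infty}\|\overline{x}(t)-\underline{x}(t)\|
\le\frac{5M}{\alpha}\limsup_{t\to\infty}\|r(t)\| ,
\]
and both frames converge exponentially to $x$ when $r\equiv0$.
\item\label{it:frame}
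$x(t)\in\square\calX_0(t)\subset[\underline{x}(t),\overline{x}(t)]$.
\item\label{it:tight}
$[\underline{x}(t),\overline{x}(t)]\subset\square\calX_\eps(t)$.
\item\label{it:dim}
The observer is regular and has dimension at most
$c\,\eps^{-2(m-1)/(m+1)}$, where $c$ depends only on $n$, $p$, $M$ and
$\|C\|$.
\end{enumerate}
\end{thm}

Items \ref{it:conv} and \ref{it:frame} are the convergence, boundedness and
framer properties of \cite[Theorem 1]{Ito19} under a weaker assumption.
Section \ref{sec:comp} recovers the particular bounds of that theorem.
Item \ref{it:tight} has no counterpart there. The next theorem shows that its
price in Item \ref{it:dim} cannot be lowered for $m\ge3$.

\begin{thm}\label{thm:lower}
The plants below have a bounded $A$ and constant disturbance bounds, and
satisfy the assumptions of \cite[Theorem 1]{Ito19} with the single gain $0$.
Tolerances refer to $L=0$, $\alpha=1/4$ and any fixed admissible $\rho(0)$.
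\begin{enumerate}
\item\label{it:lowreg}
For each $m\ge2$ there is a plant with $n=2m+2$ and $\dim\ker C=m$ such that,
for each $\Lambda\ge1$, the following holds with some $c>0$ and all
sufficiently small $\eps$. Suppose that, for all records and times, the box
of a regular observer of dimension $D$ contains $\calX_0(t)$, and each of its
sides is at most $\Lambda$ times as long as the corresponding side of
$\square\calX_\eps(t)$. Then
\[
D\ge c\,\eps^{-2(m-1)/(m+1)}\ \text{ if } m\ge3,\qquad
D\ge c\,\eps^{-1/2}\ \text{ if } m=2 .
\]
In particular, no regular observer of finite dimension generates
$\square\calX_0(t)$ for this plant.
\item\label{it:lowlin}
There is a linear time-invariant plant with $n=2$ and $m=1$ such that, with
some $c>0$ and all sufficiently small $\eps$, every observer whose state is
affine in $y$ and which satisfies Items \ref{it:frame} and \ref{it:tight} of
Theorem \ref{thm:main} has dimension $D\ge c\,\eps^{-2}$.
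\end{enumerate}
\end{thm}

Item \ref{it:lowlin} covers every bundle of independent linear observers,
however their outputs are combined. For the same plant, Theorem
\ref{thm:main} gives a dimension independent of $\eps$. This quantifies the
advantage of nonlinear updates over bundles that is advocated in
\cite{Ito19}.

\begin{rem}
For constant $A$, Assumption \ref{as:gain} holds whenever $(A,C)$ is
detectable. Detectability cannot be dropped. Without it, there are arbitrarily
small $e_0$ such that $Ce^{At}e_0\equiv0$ and $e^{At}e_0\not\to0$. If $x(0)$
is interior to $X_0$ and $T=\infty$, then $x$ and $x+e^{At}e_0$ produce the
same record, so that no valid interval shrinks to a point.
\end{rem}

\section{The Idea and Proofs}\label{sec:prf}

\subsection{A Simple Idea: Delayed Compression}

Replacing a set by a polytope admits false states. By \eqref{eq:dudley}, a
false state returns to the set if it is moved a fraction $\gamma$ of the way
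toward $\hat v$. Because the compression is delayed by $J$ ticks, the point
$\hat v$ has a continuation that agrees with the next $J$ measurements. A chain
issued from a false state can therefore be mixed with this continuation, and
the mixing weight can be lowered from $\gamma$ to zero in $J$ steps. Each step
is disturbed only by $O(\gamma/J)$, and different compressions disturb
disjoint groups of steps. The tolerance allows $O(h^2)$ per step, so the memory is
of order $\gamma/h^2+\gamma^{-(m-1)/2}$. The choice \eqref{eq:param} makes the
two terms equal.

\subsection{Proof of Lemma \ref{lem:dudley}}

The construction of \cite{Dudley74} is reproduced because its continuity is
needed. Let $\Ball_2$ be the Euclidean unit ball. By John's theorem
\cite{Ball97}, $S$ contains a unique ellipsoid $\hat v+E\Ball_2$ of maximal
volume, with $E$ symmetric positive definite, and $S'=E^{-1}(S-\hat v)$
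satisfies $\Ball_2\subset S'\subset m\Ball_2$. Uniqueness and compactness
imply that $(\hat v,E)$ is continuous in $S$.

Fix a Euclidean $\sqrt\gamma$-net $\{o_i\}$ of the sphere of radius $m+1$, with at most
$c_m\gamma^{-(m-1)/2}$ points. Let $q_i$ be the point of $S'$ nearest to
$o_i$, and put $n_i=o_i-q_i$. These vectors are continuous in $S$. The set
$Q=\{z:n_i^Tz\le n_i^Tq_i\ \forall i\}$ contains $S'\supset\Ball_2$, whence
$n_i^Tq_i\ge\|n_i\|_2\ge1$.

Let $z$ be a boundary point of $S'$. Choose an outer normal $n_z$ at $z$ such
that $o=z+n_z$ lies on the sphere, and choose $i$ with
$\|o_i-o\|_2\le\sqrt\gamma$. Since $n_z^T(q_i-z)\le0$ and
$(n_i-n_z)+(q_i-z)=o_i-o$,
\[
n_i^T(q_i-z)\le(n_i-n_z)^T(q_i-z)\le\tfrac14\|o_i-o\|_2^2
\le\gamma\, n_i^Tq_i .
\]
Thus $\lambda z\in Q$ with $\lambda\ge0$ implies $\lambda(1-\gamma)\le1$. This
means $(1-\gamma)Q\subset S'$, and $P=\hat v+EQ$ is as required.

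\subsection{Proof of Items \ref{it:frame} and \ref{it:conv} of Theorem
\ref{thm:main}}\label{ssec:frame}

Let $x$ be any solution that produces the record up to the time considered.
The error $e=x-\hat x$ obeys $\dot e=F(y)e+\delta-\delta_c$. Variation of
constants and \eqref{eq:scale} give $\|e\|\le M\rho$. Since $\|G\|\le\mu$ and
$\|b\|\le\mu$, the function $w=e/\rho$ satisfies
\begin{align}
|\dot w-Gw|\le b,\qquad \|w\|\le M,\qquad \|\dot w\|\le2M\mu .
\label{eq:w}
\end{align}
Put $w_j=w(t_j)$. Then $Cw_j=\nu_j$, and
\[
\Bigl\|\int_{t_{j-1}}^{t_j}G\,(w-w_{j-1})\,dt\Bigr\|
\le2M\int_{t_{j-1}}^{t_j}\mu(t)\int_{t_{j-1}}^t\mu(s)\,ds\,dt=Mh^2 .
\]
Hence $(w_j)$ satisfies all the inequalities in \eqref{eq:chain} strictly.
Also, $w_0$ satisfies the inequalities of $P_0$ strictly.

Suppose that $w_{(k-1)J}$ satisfies the inequalities of $P_{k-1}$ strictly. A
small change of $w_{kJ}$ along $\ker C$ preserves the chain conditions. Thus
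$S_k$ is a compact convex set of dimension $m$ with $w_{kJ}$ in its relative
interior. Lemma \ref{lem:dudley} applies, and $w_{kJ}$ satisfies the
inequalities of $P_k\supset S_k$ strictly. By induction, the observer is well
defined and $w_j\in V_j$ for all $j$.

On $[t_j,t_{j+1})$ we have $\|w-w_j\|\le2Mh$ by \eqref{eq:w}, so that
\eqref{eq:frames} yields Item \ref{it:frame}. From $V_j\subset2M\Ball$ and
$h\le1/16$ we get
$\|\overline{x}-\underline{x}\|\le4M(1+h)\rho\le5M\rho$. The rest of Item
\ref{it:conv} follows from \eqref{eq:scale}.

\subsection{Proof of Item \ref{it:tight} of Theorem \ref{thm:main}}

Call $(v_0,\dots,v_j)$ a \emph{relaxed chain} if $v_0\in P_0$ and
\eqref{eq:chain} holds with $6Mh^2$ in place of $2Mh^2$. Let $Z_j$ be the set
of last members of these sequences. We first prove by induction on $k$ that
\begin{align}
v_j\in Z_j\ \text{ for every chain } (v_{kJ},\dots,v_j)
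\text{ with } v_{kJ}\in P_k,
\label{eq:claim}
\end{align}
provided that $k=0$ or $j\ge(k+1)J$.

The case $k=0$ is immediate. Let $k\ge1$. The claim for $k-1$ and $j=kJ$ gives
$S_k\subset Z_{kJ}$. Let $\hat v\in S_k$ be the point of Lemma
\ref{lem:dudley}. By \eqref{eq:smooth}, there is a chain
$(\hat v_{kJ},\dots,\hat v_{(k+1)J})$ with $\hat v_{kJ}=\hat v$. For
$kJ\le i\le(k+1)J$, define
\[
\theta_i=\gamma\,\frac{(k+1)J-i}{J},\qquad
\tilde v_i=(1-\theta_i)v_i+\theta_i\hat v_i .
\]
These vectors satisfy \eqref{eq:chaina}, and \eqref{eq:dudley} gives
$\tilde v_{kJ}\in S_k\subset Z_{kJ}$. For $i>kJ$,
\begin{align*}
\tilde v_i-\tilde v_{i-1}-G_i\tilde v_{i-1}
={}&(1-\theta_{i-1})(v_i-v_{i-1}-G_iv_{i-1})\\
&+\theta_{i-1}(\hat v_i-\hat v_{i-1}-G_i\hat v_{i-1})
+\frac{\gamma}{J}(v_i-\hat v_i).
\end{align*}
The last term has norm at most $4M\gamma/J\le4Mh^2$. Hence the absolute value
of the left side is at most $b_i+6Mh^2\one$. A relaxed chain ending at
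$\tilde v_{kJ}$ can therefore be continued by the $\tilde v_i$ up to
$\tilde v_{(k+1)J}=v_{(k+1)J}$, and then by the remaining $v_i$. This proves
\eqref{eq:claim}. In particular, $V_j\subset Z_j$ for all $j$.

Next, let $t\in[t_j,t_{j+1})$ and let $(v_0,\dots,v_j)$ be a relaxed chain. We
convert it into an $\eps$-trajectory. For $1\le i\le j$, write
\[
v_i-v_{i-1}-G_iv_{i-1}=U_ib_i+q_i ,
\]
where $U_i$ is diagonal, $\|U_i\|\le1$ and $\|q_i\|\le6Mh^2$. Put $U_{j+1}=0$
and $q_{j+1}=0$. Define $\tilde w$ on $[0,t]$ by $\tilde w(0)=v_0$ and
\[
\dot{\tilde w}=Gv_{i-1}+U_ib+\mu q_i/h\quad\text{on }[t_{i-1},t_i).
\]
Then $\tilde w(t_i)=v_i$ for $i\le j$, and
$\|\dot{\tilde w}\|\le(2M+1+6Mh)\mu\le4M\mu$. Consequently,
$\|\tilde w-v_{i-1}\|\le4Mh$ on $[t_{i-1},t_i)$, and
\begin{align}
|\dot{\tilde w}-G\tilde w|\le b+10Mh\mu\one .
\label{eq:res}
\end{align}
The difference $\tilde w-w$ lies in $\ker C$ at each tick and changes by at
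most $6Mh$ before the next one. Thus $z=\hat x+\rho\tilde w$ satisfies $Cz=y$
at $t_0,\dots,t_j$, and
\begin{align}
\|Cz-y\|\le6M\|C\|h\rho,\qquad \|L(y)(Cz-y)\|\le6Mh\mu\rho .
\label{eq:out}
\end{align}
Differentiation gives
\[
\dot z-A(y)z-\beta(y,u)
=\delta_c+\rho\,(\dot{\tilde w}-G\tilde w)+L(y)(Cz-y).
\]
By \eqref{eq:res} and \eqref{eq:out}, the right side belongs to
$\Delta+16Mh\mu\rho\Ball$. Moreover, $z(0)\in X_0+h\rho(0)\Ball$. In view of
\eqref{eq:param}, $z$ is an $\eps$-trajectory. Every point of
$\hat x(t)+\rho(t)(v_j+2Mh\Ball)$ is within $6Mh\rho(t)\le\eps\rho(t)$ of
$z(t)$. Therefore $\hat x(t)+\rho(t)(V_j+2Mh\Ball)\subset\calX_\eps(t)$, and
taking boxes proves Item \ref{it:tight}.

\subsection{Proof of Item \ref{it:dim} of Theorem \ref{thm:main}}

The state consists of $\hat x$, $\rho$, the clock, the two running integrals
in \eqref{eq:data}, the data of at most $2J+1$ indices, and one polytope with
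at most $\max\{2n,c_m\gamma^{-(m-1)/2}\}$ inequalities. Unused entries are set
to zero. The bound on the dimension follows from
\[
\gamma/h^2=\gamma^{-(m-1)/2}=h^{-2(m-1)/(m+1)}\ge1 .
\]

Records sharing $u$, $A(y)$ and $L(y)$ have the same $\rho$, $t_j$, $G_j$ and
$b_j$, while $\hat x(t)$ and $\nu_j$ are continuous in $y$. Suppose that the
coefficients of $P_{k-1}$ are continuous in $y$. After the equations
$Cv_j=\nu_j$ are eliminated, the chains in \eqref{eq:smooth} form the uniformly
bounded solution set of finitely many linear inequalities with continuous
coefficients. This set is upper semicontinuous in $y$ by compactness. It has a
strict solution by Section \ref{ssec:frame}, so strict solutions are dense in
it, and it is lower semicontinuous as well. Hence $S_k$ is continuous in $y$,
and so are the coefficients of $P_k$ by Lemma \ref{lem:dudley}. Induction on
$k$ gives regularity.

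\subsection{Proof of Item \ref{it:lowreg} of Theorem \ref{thm:lower}}

The proof writes many independent numbers into $\calX_0$ and then reads an
arbitrary one of them from the width of an interval. It uses a consequence of
Definition \ref{def:X}:
\begin{quote}
($*$) For an $\eps$-trajectory $z$ on $[0,t]$, every subinterval of length
$3\eps$ contains two distinct instants at which $Cz=y$. Between them, $C\dot z$
and $\dot y$ have the same mean.
\end{quote}

\emph{The plant.}
Enumerate the rational points of $[0,1]^m$ by the integers, and interpolate
linearly to obtain a Lipschitz map $\varphi:\Rset\to[0,1]^m$. With
$a,\zeta\in\Rset^m$ and $\eta,\omega\in\Rset$, consider
\begin{subequations}\label{eq:hard}
\begin{align}
\dot a&=-a+\delta_a, & \dot\zeta&=a-\zeta ,
\label{eq:harda}\\
\dot\eta&=-\eta+\varphi(y_3)^T\zeta+y_2+\delta_\eta, &
\dot\omega&=-\omega+u ,
\label{eq:hardb}
\end{align}
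\end{subequations}
and $(y_1,y_2,y_3)=(a-\zeta,\eta,\omega)$. The terms $y_2$ and $u$ make up
$\beta$. Put $R=2m$, $X_0=R\Ball$, $\|\delta_a\|\le R$ and
$|\delta_\eta|\le R$. The other disturbance bounds are zero. The matrix $A(y)$
is bounded and Metzler, and $A(y)v\le-v/2$ for $v=(\one,2\one,4m,1)$. These are
the assumptions of \cite{Ito19} for the gain $0$. The signals $\rho$ and
$\mu\rho$ are bounded. Below, constants in $O(\cdot)$ depend only on $m$ and
$\rho(0)$.

\emph{Tests.}
We use solutions with $\eta(0)=\omega(0)=0$ and constant $a=\zeta=\delta_a$,
where $\|\zeta\|_1\le3m/2$. Then $y_1\equiv0$. Any piecewise linear $\omega$ can
be produced by $u$. A prescribed piecewise linear $\eta$ is consistent with
$\zeta$ exactly when $|\dot\eta-\varphi(\omega)^T\zeta|\le R$.

Let $d\in[0,1]^m$ be rational and $|\ell|\le m/2$. A \emph{test} has two phases,
each of length $3\eps$. In the first, $\dot\eta=-\ell$, and $\omega$ moves
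linearly to the integer with $\varphi(\omega)=d$. This is consistent with all the
above $\zeta$, as $|\ell|+\|\zeta\|_1\le R$. In the second, $\omega$ rests and
$\dot\eta=\ell-R$, which is consistent exactly when $d^T\zeta\le\ell$. Using
$\dot\eta=\ell+R$ instead gives a test of $d^T\zeta\ge\ell$. Neither $u$ nor
the net change of $\eta$ over a test depends on $\ell$.

Let $z$ be an $\eps$-trajectory on $[0,t]$ for a record made of tests, and let
$\tilde\zeta$ be its $\zeta$-component. From $y_1\equiv0$ and
\eqref{eq:epstraj} we have $\dot{\tilde\zeta}=O(\eps)$. Apply ($*$) to the
second phase of a test of $d^T\zeta\le\ell$. By \eqref{eq:hardb} and
\eqref{eq:epstraj}, the mean of $d^T\tilde\zeta$ between the two instants is at
most $\ell+O(\eps)$. Tests of the other sign are symmetric. Hence
\begin{align}
\tilde\zeta(t)\ \text{satisfies every tested inequality up to an error }
O(\eps+\eps t).
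\label{eq:pass}
\end{align}

\emph{Writing and reading.}
For an integer $K\ge2$, put
\[
\calG=\{0,1/K,\dots,(K-1)/K\}^{m-1},\qquad N=K^{m-1},\qquad
\kappa=1/(2K^2).
\]
Given $f\in[0,\kappa]^{\calG}$, perform in a fixed order the $N$ tests
\begin{align}
(\sigma,1)^T\zeta\le\tfrac12\|\sigma\|_2^2+f_\sigma,\qquad\sigma\in\calG .
\label{eq:write}
\end{align}
They end at $t'=6\eps N$. Then choose $\pi\in\calG$, put
$\zeta^\pi=(\pi,-\frac12\|\pi\|_2^2)$, and perform the $m$ tests
$\zeta_i\ge\zeta^\pi_i$. They end at $t''=6\eps(N+m)$. All thresholds have
absolute value at most $m/2$. The signals on $[0,t']$ do not depend on $\pi$,
and those on $[t',t'']$ do not depend on $f$.

For $0\le\lambda\le f_\pi$, the point $\zeta=\zeta^\pi+(0,\dots,0,\lambda)$
satisfies $\|\zeta\|_1\le3m/2$ and
\[
(\sigma,1)^T\zeta
=\tfrac12\|\sigma\|_2^2-\tfrac12\|\sigma-\pi\|_2^2+\lambda .
\]
Since $\frac12\|\sigma-\pi\|_2^2\ge\kappa$ for $\sigma\ne\pi$, it passes all
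the tests. Thus each pair $(f,\pi)$ defines a record. Let $W(f,\pi)$ be the
width of the interval that the observer gives for $\zeta_m$ at $t''$. The
framer property yields
\begin{align}
W(f,\pi)\ge\kappa\quad\text{if } f_\pi=\kappa .
\label{eq:wide}
\end{align}
If $f_\pi=0$, then \eqref{eq:pass} shows that every $\eps$-trajectory satisfies
\[
\tilde\zeta(t'')-\zeta^\pi\ge-E\one,\qquad
(\pi,1)^T(\tilde\zeta(t'')-\zeta^\pi)\le E ,
\]
with $E=O(\eps+\eps^2N)$. As $0\le\pi\le\one$, this gives
$-E\le\tilde\zeta_m(t'')-\zeta^\pi_m\le mE$. Hence, for a constant $c_1$,
\begin{align}
W(f,\pi)\le c_1\Lambda(\eps+\eps^2K^{m-1})\quad\text{if } f_\pi=0 .
\label{eq:narrow}
\end{align}
Take $K=\lfloor c_0\eps^{-2/(m+1)}\rfloor$ if $m\ge3$, and
$K=\lfloor c_0\eps^{-1/2}\rfloor$ if $m=2$. In both cases
$\eps K^2\le c_0^2$ and $\eps^2K^{m+1}\le c_0^{m+1}$. Fix $c_0>0$ with
$2c_1\Lambda(c_0^2+c_0^{m+1})<1$, and let $\eps$ be so small that $K\ge2$. Then
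the bound in \eqref{eq:narrow} is less than $\kappa$.

\emph{Counting.}
The records share $u$ and $A(y)$, so $f\mapsto\xi(t')$ is continuous by
regularity. Suppose $D<N$. The Borsuk--Ulam theorem states that a continuous
map from the unit sphere of $\Rset^N$ to $\Rset^{N-1}$ identifies two antipodal
points. Applied to the boundary of the cube $[0,\kappa]^{\calG}$, it gives
boundary points $f$ and $f'=\kappa\one-f$ with the same state at $t'$. After
exchanging them if necessary, there is a $\pi$ with $f_\pi=0$ and
$f'_\pi=\kappa$. Definition \ref{def:dim} gives $W(f,\pi)=W(f',\pi)$, which
contradicts \eqref{eq:wide} and \eqref{eq:narrow}. Hence $D\ge K^{m-1}$, as
asserted. An observer generating $\square\calX_0(t)$ would satisfy this bound
for all small $\eps$, which is impossible.

\subsection{Proof of Item \ref{it:lowlin} of Theorem \ref{thm:lower}}

Take \eqref{eq:harda} alone, with scalar $a$ and $\zeta$, $y=a-\zeta$,
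$X_0=\Ball$ and $|\delta_a|\le1$. Let $\psi$ be the $C^1$ function supported on
$[0,12\eps]$ whose second derivative equals
$\frac12,-\frac12,-\frac12,\frac12$ on four consecutive intervals of length
$3\eps$. Then $\psi,\dot\psi=O(\eps)$. For $f\in\Rset^N$ with $\|f\|\le1$, set
\[
\zeta(t)=\sum_{i=1}^Nf_i\,\psi\bigl(t-12\eps(i-1)\bigr),\qquad
a=\zeta+\dot\zeta,\qquad \delta_a=\ddot\zeta+2\dot\zeta+\zeta .
\]
For small $\eps$ this is an admissible solution. Its output $y=\dot\zeta$ is
linear in $f$ and vanishes at $t'=12\eps N$. If $D<N$, the affine map
$f\mapsto\xi(t')$ takes the same value at $0$ and at some $f$ with $\|f\|=1$.
The two records then have the same frames at $t'$. The zero record is also
produced by $a=\zeta=\delta_a\equiv1$, so the upper frame of $\zeta$ is at
least $1$.

The record of $f$ contains an interval of length $3\eps$ on which
$\dot y=1/2$. Any of its $\eps$-trajectories $z=(\tilde a,\tilde\zeta)$
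satisfies
\[
Cz=O(\eps),\qquad \dot{\tilde\zeta}=O(\eps),\qquad
C\dot z\le1-\tilde\zeta+O(\eps).
\]
By ($*$), $\tilde\zeta\le1/2+O(\eps)$ at some instant. By Item \ref{it:tight} of
Theorem \ref{thm:main}, the upper frame at $t'$ is thus at most
$1/2+O(\eps+\eps^2N)$. This is less than $1$ for
$N=\lfloor c_0\eps^{-2}\rfloor$ with small $c_0$ and $\eps$. Hence $D\ge N$.

\section{Comparison with Exact and Metzler Estimates}\label{sec:comp}

The tolerance in Item \ref{it:tight} of Theorem \ref{thm:main} is placed on the
data. For Lipschitz signals that keep away from their bounds, it gives an error
of the same order in the frames.

\begin{prop}\label{prop:exact}
Let Assumption \ref{as:gain} hold. For each record and each $t$,
$\square\calX_\eps(t)\to\square\calX_0(t)$ as $\eps\to0$. Suppose moreover that,
along the record, $L(y)$ is bounded, the signals $A(y)$,
$\overline{\delta}-\delta$ and $\delta-\underline{\delta}$ are bounded and
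globally Lipschitz in time, and the sets $X_0-x(0)$ and $\Delta(t)-\delta(t)$
contain $\vartheta\Ball$ for a fixed $\vartheta>0$. Then there is a $c$,
independent of $t$ and $\eps$, such that the frames \eqref{eq:frames} satisfy
\[
[\underline{x}(t),\overline{x}(t)]\subset\square\calX_0(t)+c\,\eps\Ball
\qquad\text{for all } t\in(\eps,T).
\]
\end{prop}

\begin{proof}
On a fixed $[0,t]$, the $\eps$-trajectories are uniformly bounded and
Lipschitz. A uniform limit as $\eps\to0$ satisfies the integrated form of
\eqref{eq:epstraj} with $\eps=0$, and so it is a solution producing the record.
The Arzel\`a--Ascoli theorem gives the first claim.

Under the additional assumptions, $\rho$ and $\mu\rho$ are bounded. For an
$\eps$-trajectory $z$, the difference $e=z-x$ satisfies $\dot e=F(y)e+O(1)$, so
that $e,\dot e=O(1)$ uniformly in $t$. Since $t>\eps$, there are at least two
instants $s_i$. Interpolate $e$ linearly between them and prolong the last piece
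to $t$. The resulting $\tilde e$ satisfies $C\tilde e=0$ and
$\tilde e=e+O(\eps)$. Its derivative at $s$ is a mean of $\dot e$ over times
within $2\eps$ of $s$. Thus, for a constant $c_1$,
\[
\dot{\tilde e}-A(y)\tilde e\in\Delta-\delta+c_1\eps\Ball
\subset(1+c_1\eps/\vartheta)(\Delta-\delta),
\]
and likewise $\tilde e(0)\in(1+c_1\eps/\vartheta)(X_0-x(0))$. Hence
$x+\tilde e/(1+c_1\eps/\vartheta)$ is a solution producing the record, and it
ends within $O(\eps)$ of $z(t)$.
\end{proof}

The upper frame of \cite{Ito19}, written here as $\chi$, solves
\begin{align}
\dot\chi_i=[A(y)\chi+\beta(y,u)+\overline{\delta}]_i
+\min_k\,[L_k(C\chi-y)]_i,\qquad \chi(0)=x_c+r_0 .
\label{eq:ito}
\end{align}
It is assumed there that the finitely many matrices $A(y)+L_kC$ are Metzler,
and that $(A(y)+L_lC)v\le-\lambda v$ for all $y$, with some index $l$, some
$\lambda>0$ and a vector $v$ with positive entries. The lower frame is
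symmetric, and so is the following statement for it.

\begin{prop}\label{prop:ito}
Under these assumptions, Assumption \ref{as:gain} holds with $L=L_l$. Replacing
$\overline{x}$ by $\min\{\overline{x},\chi\}$ adds $n$ states, preserves Theorem
\ref{thm:main}, and gives, when $T=\infty$,
\begin{align}
\limsup_{t\to\infty}\max_i\frac{\overline{x}_i-x_i}{v_i}
\le\frac1\lambda\limsup_{t\to\infty}
\max_i\frac{\overline{\delta}_i-\delta_i}{v_i}.
\label{eq:gain}
\end{align}
Even without this replacement, $\overline{x}\le\chi^\eps+\eps\rho\one$ holds
for every finite family of gains of norm at most $g$ that give Metzler
matrices. Here $\chi^\eps$ solves \eqref{eq:ito} for that family, with
$\overline{\delta}+\eps(\mu+g)\rho\one$ in place of $\overline{\delta}$.
\end{prop}

\begin{proof}
The comparison principle for Metzler systems gives $\Phi\ge0$ and
$\Phi(t,s)v\le e^{-\lambda(t-s)}v$. Thus Assumption \ref{as:gain} holds with
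$M=\max_iv_i/\min_iv_i$ and $\alpha=\min\{1,\lambda/2\}$.

Let $\tilde L(t)$ be a measurable choice of the minimizing rows along
$\chi^\eps$. Then $A(y)+\tilde LC$ is Metzler and $\|\tilde L\|\le g$. For an
$\eps$-trajectory $z$, the function $e=\chi^\eps-z$ satisfies
\[
\dot e\ge(A(y)+\tilde LC)e+\tilde L(Cz-y)+g\eps\rho\one
\ge(A(y)+\tilde LC)e .
\]
Hence $z\le\chi^\eps$ as soon as $z(0)\le\chi^\eps(0)$. This requires widening
the initial bound together with the disturbance bound. The last assertion is
therefore restricted to the initial value
$\chi^\eps(0)=x_c+r_0+\eps\rho(0)\one$, for which it follows from Item
\ref{it:tight} of Theorem \ref{thm:main}.

The same argument with $\eps=0$ shows that $\chi$ bounds $\calX_0(t)$ from
above, so the replacement preserves Theorem \ref{thm:main}. Finally,
$e=\chi-x$ satisfies $\dot e\le F(y)e+\overline{\delta}-\delta$. Variation of
constants with the above bounds on $\Phi$ gives \eqref{eq:gain}.
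\end{proof}

Inequality \eqref{eq:gain} is the ultimate bound of \cite[Theorem 1]{Ito19}
with $1/\lambda$ in place of $n/\lambda$. Thus all the conclusions of that
theorem are retained.

\section{An Example}\label{sec:exa}

Let
\[
\dot x_1=-x_1+x_2+\delta_1,\qquad \dot x_2=-x_2+\delta_2,\qquad y=x_1,\qquad
X_0=\Delta=[-1,1]^2 .
\]
The assumptions of \cite{Ito19} hold with the gain $0$, $v=(2,1)$ and
$\lambda=1/2$. A gain gives a Metzler matrix exactly when its second entry is
nonnegative. For any family of such gains, the width $W$ of the interval for
$x_2$ given by \eqref{eq:ito} and its lower counterpart obeys $\dot W\ge2-W$
and $W(0)=2$. Hence $W\ge2$ at all times, whatever the disturbance is.

For the observer of Theorem \ref{thm:main}, take $L=0$, $M=2$, $\alpha=1/4$ and
$\rho\equiv4$, so that $\mu\rho=13$. Since $m=1$, we have $J=1$, and each $P_k$
is a segment for every $\eps$. Suppose that $\delta_1$ happens to be a square
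wave with values $\pm1$ and half-period $\tau$, where $3\eps\le\tau\le0.1$. The
observer is not told so, and $\delta_2$ is arbitrary.

For an $\eps$-trajectory $z$, put $e=z-x$. Then $|e_1|\le4\eps$,
$|e_2|\le2+13\eps$ and $|\dot e_2|\le5$. While $\delta_1=-1$, we have
$\dot e_1\ge e_2-17\eps$. By ($*$), $e_2\le17\eps$ at some instant of each such
half-period. In the same way, $e_2\ge-17\eps$ at some instant of each
half-period with $\delta_1=1$. Thus $|e_2(t)|\le17\eps+15\tau$ for $t\ge3\tau$,
and Item \ref{it:tight} gives
\[
\overline{x}_2(t)-\underline{x}_2(t)\le42\eps+30\tau\le44\tau,\qquad t\ge3\tau .
\]
For $\tau=10^{-3}$, the guaranteed width is $0.044$, against at least $2$ for
every choice of gains in \eqref{eq:ito}.

\section{Conclusions}\label{sec:conc}

Given an exponentially stabilizing gain, the tightest intervals can be
approached within the tolerance $\eps$ of Definition \ref{def:X}, for all records
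and all times, with $O(\eps^{-2(m-1)/(m+1)})$ states and without a Metzler
assumption. The mechanism is to delay the compression of old data until its
error can be spread over later data. For $m\ge3$, the order is the best possible
for regular observers in the worst case. The lower bound uses an
output-dependent matrix and fast inputs, so smaller orders may suffice for
constant $A$. The exponent for $m=2$ remains between $1/2$ and $2/3$. Only the
dimension has been optimized, and the computational cost of the updates has not
been addressed.

\end{document}
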